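# A logarithmic threshold for variogram estimation in the presence of a long-range trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variogram of an error process can be separated from an unknown trend only if the trend varies more slowly than the errors. We determine how much more slowly, for Gaussian data at $n$ lattice sites in dimension at most three. The error covariance belongs to a regular isotropic parametric family with exponential decay. The trend contains a random field of bounded variance, whose covariance is an unknown mixture of Matérn covariances with a fixed half-integer smoothness and a known lower bound on their ranges. Root-$n$ estimation, uniformly over such trends, is possible if and only if this bound is at least of order $\log n$. For exponential error variograms we obtain two further results. On the line, with exponential mixtures, we find the exact local minimax constant at the threshold. In two and three dimensions, when the ranges of the trend exceed that of the errors by at least a fixed factor $R>1$, the local minimax root mean squared error is $n^{-\arccos(1/R)/\pi+o(1)}$ for smoothness $1/2$ or $3/2$, and $n^{-1/2+o(1)}$ for higher smoothness.

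**Keywords and phrases:** Bias, Blaschke product, Matérn mixture, Minimax lower bound, Nested variogram, Spatial dependence.

## 1. INTRODUCTION

This paper concerns the limits on estimating the covariance parameters of an error process that is observed together with an unknown trend. The model is

$$y(x)=g(x)+\epsilon(x),\tag{1}$$

where $x$ runs over $n$ sites of a $d$-dimensional lattice and $\epsilon$ is stationary with covariance $C(\cdot;\phi)$. Bliznyuk, Carroll, Genton and Wang [3] take $g$ to be a fixed smooth function stretched over the expanding domain. The trend then shifts the variogram by nearly a multiple of the squared lag, and projecting out this offset gives a consistent estimator of $\phi$.

In their case study, the role of $g$ is played by the longer-ranged of two random fields fitted to precipitation data in [8]. They report that the short-range model begins to absorb this field when many lags are used, and their appendix points to weak identifiability between $g$ and $\epsilon$. We ask how far the range of the trend can be reduced, from the size of the domain towards the range of the errors, before every estimator loses accuracy.

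The related statistical literature falls into two groups. The first gives conditions under which a trend can be ignored or corrected for, e.g., [3, 10, 11, 17]. The second studies the best rates for variance estimation with independent errors and a Hölder trend, on lattices [6] and under random designs [1, 7]. There the obstacle is the roughness of the trend. We are not aware of minimax results in which the obstacle is an unspecified nested covariance structure of longer range.

We let $g$ contain a Gaussian field whose covariance is an arbitrary mixture of Matérn covariances, of one half-integer smoothness, with ranges at least $1/a$. For $d\le3$ and regular isotropic Gaussian errors, we show that the root-$n$ rate survives until $1/a$ falls to order $\log n$, and no further. In comparison, the trend in [3] has range of order $n^{1/d}$. For exponential error variograms, we compute the exact loss of efficiency at the threshold when $d=1$ and the mixture is exponential, and the rate exponent for fixed $a$ when $d=2,3$.

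The closest mathematical precedent is the work of Brown and Grabovsky [5]. They found an arcsine exponent for deterministic extrapolation of completely monotone functions, and their analysis involves the same slit half-plane as ours. Complex analysis is used to obtain minimax exponents in [14]. Our filter is a Blaschke product of the kind used in approximation theory by Newman [13] and Stenger [16]. Least squares fitting of exponential mixtures to autocovariances is studied by Berg and Song [2].

Section 2 describes the model, the bias correction and the threshold. Section 3 treats a fixed ratio of ranges, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2. THE THRESHOLD FOR ROOT-$n$ ESTIMATION

### 2.1 Model and risk

We observe (1) on $\mathcal X=\{1,\dots,N\}^d$, where $n=N^d$ and $d\le3$. The error is a centered Gaussian field with covariance $C(\|h\|;\phi)$ at lag $h$. The parameter lies in a compact convex Euclidean set $\Phi$ with nonempty interior. We assume:

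**A1:** $C(r;\phi)$ is continuously differentiable in $\phi$, and $C$ and $\nabla_\phi C$ are bounded by an exponentially decaying function of $r$, uniformly on $\Phi$.

**A2:** The sequence $\{C(k;\phi)\}_{k=0}^\infty$ determines $\phi$, and $v^{\mathrm T}\nabla_\phi C(k;\phi)=0$ for all $k$ implies $v=0$.

**A3:** The spectral density of $\epsilon$ on $\mathbb Z^d$ is everywhere positive.

An example is the *exponential family* $C(r;\phi)=\sigma^2e^{-\lambda r}$, with $\phi=(\sigma^2,\lambda)$ in a compact rectangle of $(0,\infty)^2$.

Fix an integer $q\ge0$. The Matérn correlation $M_q$ of smoothness $q+1/2$ is given by

$$M_0(r)=e^{-r},\qquad M_{j+1}(r)=M_j(r)-rM_j'(r)/(2j+1).\tag{2}$$

It is $e^{-r}$ times a polynomial of degree $q$. The trend is

$$g(x)=g_0(x/N)+g_1(x).$$

Here $g_0$ is a deterministic function on $[0,1]^d$ with Lipschitz constant at most a fixed $B>0$. The field $g_1$ is centered, Gaussian and independent of $\epsilon$, and the covariance of $y$ at distance $r$ is

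$$C_y(r)=C(r;\phi)+\int_{[0,a]}M_q(tr)\,\mu(dt).\tag{3}$$

The positive measure $\mu$ is unknown and has mass at most $B$. The bound $a=a_n>0$ is known and stays bounded as $n$ grows. The field $g_1$ has $q$ times continuously differentiable paths, and $\mu=0$ gives the setting of [3]. We write $\gamma(r;\phi,\mu)=2\{C_y(0)-C_y(r)\}$.

For an interior point $\phi_0$ of $\Phi$, define the local minimax risk

$$\mathcal R_n=\inf_{\widehat\phi}\ \sup_{\|\phi-\phi_0\|\le1/\log n}\ \sup_{g_0,\mu}\ E\|\widehat\phi-\phi\|^2.$$

The infimum is over all estimators based on the full data.

### 2.2 A bias correction with a growing number of lags

Take $\mu$ to be a point mass at $t$. The offset in any fixed nontrivial linear combination of variogram values at distinct distances is then a nonzero analytic function of $t$. It can be $O(n^{-1/2})$ throughout $[0,a]$ only if $a$ is polynomially small in $n$. To reach $a\asymp1/\log n$, we let the weights and the number of lags depend on $n$.

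Put $\kappa=(\log n)^{-2}$ and $m=\lceil2(\log n)^3\rceil$. For $1\le\tau\le\log n$, define

$$z_j=\frac{\tanh\{(a+\kappa)/2\}}{\cosh\{(j-1/2)\pi/\tau\}},\qquad \Theta(z)=\prod_{j\ge1}\frac{z-z_j}{z+z_j},$$

$$W(u)=\Theta\Big(\frac{1-e^{-\kappa}u}{1+e^{-\kappa}u}\Big)=\sum_{k\ge0}w_ku^k,\qquad W_m(u)=\sum_{k=0}^mw_ku^k.$$

These weights suppress every slowly decaying component without amplifying the sampling error.

**Lemma 1.** *The following hold for large $n$.*

*(a) $|W(u)|\le1$ for $|u|\le1$, $|w_k|\le1$, and $\sum_{k>m}|w_k|\le1/n$.*

*(b) For $0\le t\le a$, $|W(e^{-t})|\le e^{2-\pi\tau/2}$. If $P$ is a fixed real polynomial and $P(u)W_m(u)=\sum_kv_ku^k$, then, uniformly for such $t$,*
$$\sum_kv_kM_q(tk)=O\{m^{2q}(e^{-\pi\tau/2}+n^{-1})\}.$$

*(c) If $a$ is fixed then, uniformly for $t$ in compact subsets of $(a,\infty)$,*
$$\log W(e^{-t})=-\tau\arcsin\frac{\tanh(a/2)}{\tanh(t/2)}+O(1),\qquad \frac{d}{dt}\log W(e^{-t})=O(\tau).$$

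*(d) If $a\to0$ and $\tau a\to2\beta<\infty$, then $W(u)\to\exp\{-\beta(1+u)/(1-u)\}$ locally uniformly on $|u|<1$.*

Let $e_1$ be the first coordinate vector, $Y(x)=y(x+e_1)-y(x)$ and $I=\{x\in\mathcal X:x_1\le N-2m\}$. Define

$$\widehat c_k=|I|^{-1}\sum_{x\in I}Y(x)Y\{x+(k+1)e_1\},$$

$$c_k(\phi)=2C(k+1;\phi)-C(k;\phi)-C(k+2;\phi).$$

Up to edge effects, $\widehat c_k$ is half a second difference of the binned directional variogram. We estimate $\phi$ by minimizing

$$\sum_{j=0}^J\Big[\sum_{k=0}^mw_k\{\widehat c_{k+j}-c_{k+j}(\phi)\}\Big]^2\tag{4}$$

over $\Phi$. The weights $w_k$ take the place of the projection in [3].

### 2.3 The threshold

**Theorem 1.** *Assume A1–A3, and let $d\le3$ and $q\ge0$.*

*(i) Suppose $a_n\le L/\log n$ for a fixed $L$. Form the weights with $a=L/\log n$ and $\tau=(2/\pi)\log n$. For a sufficiently large fixed $J$, the minimizer of (4) satisfies*
$$\sup_{\phi\in\Phi}\ \sup_{g_0,\mu}E\|\widehat\phi-\phi\|^2=O(n^{-1}).$$

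*(ii) If $a_n\log n\to\infty$, then $n\mathcal R_n\to\infty$ at every interior point $\phi_0$.*

*Consequently, $\mathcal R_n=O(n^{-1})$ if and only if $a_n\log n$ is bounded.*

The order of the threshold does not depend on the smoothness $q$, the dimension or the error family.

### 2.4 The exact cost at the threshold

Let $\mathcal R_n^\lambda$ be defined as $\mathcal R_n$, but with loss $(\widehat\lambda-\lambda)^2$.

**Theorem 2.** *Consider the exponential family with $d=1$ and $q=0$. If $a_n\log n\to L\in[0,\infty)$, then*

$$n\mathcal R_n^\lambda\to(e^{2\lambda_0}-1)\exp\Big\{\frac L\pi\coth\frac{\lambda_0}2\Big\}.$$

The first factor is the efficient variance for an $AR(1)$ process observed without a trend. The second is therefore the exact cost of the trend. It does not depend on the variance bound $B$, and it equals one precisely when $a_n\log n\to0$.

## 3. A FIXED RATIO OF RANGES IN TWO AND THREE DIMENSIONS

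We now hold $a$ fixed, as is natural for the precipitation example. Let $S(h)$ be the average of $\{y(x+h)-y(x)\}^2$ over all available pairs. We estimate $\phi$ by minimizing

$$\sum_{h\in\mathbb Z^d,\ 0<\|h\|\le m}\{S(h)-\gamma(\|h\|;\phi,\mu)\}^2\tag{5}$$

jointly over $\phi\in\Phi$ and the admissible measures $\mu$.

**Theorem 3.** *Consider the exponential family with $d\in\{2,3\}$. Let $a$ be fixed and smaller than every value of $\lambda$ in $\Phi$. Then $\mathcal R_n=n^{-\alpha+o(1)}$, where*

$$\alpha=\begin{cases}\dfrac2\pi\arccos\dfrac a{\lambda_0},&q=0,1,\\[6pt]1,&q\ge2.\end{cases}$$

*The minimizer of (5) attains this exponent.*

For $q\le1$, range ratios $\lambda_0/a$ of $\sqrt2$, $2$ and $10$ give $\alpha=1/2$, $2/3$ and about $0.94$. The loss is polynomial even when the trend is continuously differentiable.

For $q\ge2$, the trend contributes neither a linear nor a cubic term to (3). These two terms determine $\phi$, and lattice distances in two dimensions are dense enough to recover them. A loss remains by Theorem 1(ii), but it is subpolynomial.

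## 4. DISCUSSION AND EXTENSIONS

Within model (3), the idea in [3] of removing an offset from the variogram extends to trends whose range is only logarithmic in the sample size. No method, including a likelihood-based one, retains the root-$n$ rate uniformly below that scale. The proofs of the lower bounds in Theorems 1 and 3 apply unchanged to any $n$ distinct sites of $\mathbb Z^d$, such as station coordinates rounded to a grid.

The lower bounds rely on the mixing measure being unspecified. They do not apply to a model known to have exactly two components, and they do not conflict with the consistency result of [3]. The upper bounds are asymptotic, and our choice of $m$ is not meant as a recommendation for moderate samples. We have not determined the subpolynomial factors in Theorem 3 or treated smoothness values other than half-integers.

## APPENDIX A

Constants in $O(\cdot)$ and $\lesssim$ do not depend on $n,\phi,g_0$ or $\mu$. We write $|f|_2$ for the norm in $\ell^2(\mathbb Z^d)$, identifying a function of distance with $h\mapsto f(\|h\|)$. The total variation norm of a signed measure is $\|\nu\|$.

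### A.1 Proof of Lemma 1

(a) Since $\sum z_j<\infty$, $\Theta$ is analytic and bounded by one on $\operatorname{Re}z>0$. The same holds for $W$ on $|u|<e^\kappa$. Hence $|w_k|\le e^{-\kappa k}$, and the tail sum is at most $e^{-\kappa m}/\kappa\le1/n$.

(b) Put $b=\tanh\{(a+\kappa)/2\}$, $\Delta=\pi/\tau$ and $x_j=(j-1/2)\Delta$. Note that $W(e^{-t})=\Theta[\tanh\{(t+\kappa)/2\}]$. For $z=b/\cosh x\in(0,b]$,

$$|\Theta(z)|=\prod_{j\in\mathbb Z}|\tanh\{(x-x_j)/2\}|.$$

The function $\log\coth(x/2)=2\sum_{k\text{ odd}}e^{-kx}/k$ is convex on $x>0$. Pairing the $j$th nodes to the left and right of $x$ gives

$$-\log|\Theta(z)|\ge2\sum_{j\ge1}\log\coth(x_j/2)=\sum_{k\text{ odd}}\frac2{k\sinh(k\Delta/2)}.$$

Since $v/\sinh v\ge\max(1-v^2/6,0)$, this is at least

$$\sum_{k\text{ odd}}\frac4{k^2\Delta}-\int_0^\infty\min(1/6,4/v^2)\,dv\ge\frac{\pi\tau}2-2.$$

For the second assertion we use Markov's inequality [4]: a polynomial $V$ of degree $k$ satisfies $\sup|V'|\le2k^2l^{-1}\sup|V|$ on an interval of length $l$. Apply it to $V=PW_m$ on $[e^{-a},1]$, where $|V|\lesssim e^{-\pi\tau/2}+n^{-1}$. The sum $\sum v_kM_q(tk)$ is a fixed linear combination of the terms $t^ie^{-jt}V^{(j)}(e^{-t})$ with $j\le i\le q$. Each has the stated order.

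(c), (d) For decreasing integrable $f\ge0$, the sum $\sum_{j\ge1}f(x_j)$ differs from $\Delta^{-1}\int_0^\infty f$ by at most $f(0)$. In particular, $2\sum z_j=b\tau+O(b)$. For $|z|>b$,

$$\log\Theta(z)=-2\sum_j\operatorname{artanh}(z_j/z).$$

Differentiating in $s$ shows that $\int_0^\infty2\operatorname{artanh}(s/\cosh x)\,dx=\pi\arcsin s$ for $0\le s<1$. Since $\kappa\tau\to0$, the first part of (c) follows. The second follows from $\Theta'/\Theta=\sum2z_j/(z^2-z_j^2)$. Under (d), $\max z_j\to0$ and $2\sum z_j\to\beta$, so $\log\Theta(z)\to-\beta/z$ locally uniformly. ∎

### A.2 Sampling errors

Let $X,Z$ be jointly Gaussian, centered stationary fields with autocovariances $\Gamma_X,\Gamma_Z$. For a finite set $I$,

$$\operatorname{var}\Big\{|I|^{-1}\sum_{x\in I}X(x)Z(x)\Big\}\le2|I|^{-1}|\Gamma_X|_2|\Gamma_Z|_2.\tag{6}$$

To see this, write $X=A_1\zeta$ and $Z=A_2\zeta$ on $I$, with $\zeta$ standard normal. The variance of the sum is at most $2\|A_1^{\mathrm T}A_2\|_F^2=2\sum_{x,x'}\Gamma_X(x-x')\Gamma_Z(x-x')$, and the Cauchy–Schwarz inequality gives (6).

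The spectral density of $M_q(t\|\cdot\|)$ on $\mathbb R^d$ is a constant times $t^{2q+1}(t^2+\|\omega\|^2)^{-q-(d+1)/2}$ [15]. Its periodization $f_t$ therefore satisfies $f_t(\omega)\lesssim t(t^2+\|\omega\|^2)^{-(d+1)/2}+t$ on $[-\pi,\pi]^d$. For $d\le3$ this gives $\int\|\omega\|^4f_t^2\,d\omega\lesssim t$. Let $\nabla_h$ denote the increment at lag $h$. By Minkowski's inequality and Parseval's identity,

$$|\Gamma_{\nabla_hg_1}|_2\lesssim\|h\|^2a^{1/2},\qquad|\Gamma_{\nabla_h\epsilon}|_2\lesssim1.\tag{7}$$

For $\|h\|\le m$, the increments of $g_0(\cdot/N)$ are $O(m/N)$. In $S(h)$ or $\widehat c_k$, they produce a deterministic term of order $m^2/N^2$ and terms linear in a random increment field $X$. The variance of each linear term is

$$\lesssim(m/N)^2n^{-2}\sum_{x,x'\in\mathcal X}|\Gamma_X(x-x')|\lesssim m^4N^{-2}n^{-1/2}.$$

Thus deleting $g_0$ changes each of these statistics by $O(m^2n^{-7/12})$ in $L^2$. With (6) and (7), we obtain

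$$E\{S(h)-\gamma(\|h\|;\phi,\mu)\}^2\lesssim m^4/n.\tag{8}$$

Now let $V=PW_m=\sum v_ku^k$ with $P$ fixed, and put $U=\sum v_k\widehat c_k$. Deleting $g_0$ changes $U$ by $o(n^{-1/2})$ in $L^2$. Filtering a field by $V$ along the first axis multiplies $|\Gamma|_2$ by at most $\sup_{|u|=1}|V(u)|^2=O(1)$. Hence (6) gives

$$\operatorname{var}(U)\lesssim1/n.\tag{9}$$

### A.3 Constructions for the lower bounds

**Lemma 2.** *There is $c_0>0$ with the following property. Suppose $\phi_1\in\Phi$, $\|\phi_1-\phi_0\|\le1/\log n$, and $\nu$ is a signed measure on $[0,a]$ with $\|\nu\|\le B$ and*
$$\Big|C(\cdot;\phi_1)-C(\cdot;\phi_0)+\int M_q(t\,\cdot)\,\nu(dt)\Big|_2\le c_0n^{-1/2}.$$
*Then $\mathcal R_n\ge\|\phi_1-\phi_0\|^2/8$.*

*Proof.* This is Le Cam's two-point argument. Take $g_0=0$ and compare $(\phi_0,\nu_-)$ with $(\phi_1,\nu_+)$, where $\nu=\nu_+-\nu_-$ is the Jordan decomposition. Call the covariance matrices $\Sigma_0$ and $\Sigma_1$. By A1 and A3, we can choose $c_0$ so that all eigenvalues of $\Sigma_0$ are at least $2c_0$.

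Since $\|\Sigma_1-\Sigma_0\|_F\le c_0$, the eigenvalues $x_i$ of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ satisfy $\sum x_i^2\le1/4$. The Kullback–Leibler divergence is $\frac12\sum\{x_i-\log(1+x_i)\}\le1/8$. By Pinsker's inequality the total variation distance is at most $1/4$, so the two risks sum to at least $\frac38\|\phi_1-\phi_0\|^2$. ∎

**Lemma 3.** *Let $\nu$ be a finite signed measure on $(0,a]$ whose moments of orders $1,3,\dots,2q-1$ vanish. Then there is a signed measure $\nu_q$ on $(0,a]$ with $\|\nu_q\|\le\|\nu\|$ and $\int e^{-tr}\nu(dt)=\int M_q(tr)\nu_q(dt)$ for all $r\ge0$.*

*Proof.* By (2),
$$M_j(sr)=(2j+1)s^{2j+1}\int_s^\infty t^{-2j-2}M_{j+1}(tr)\,dt.$$
Starting from $\nu_0=\nu$, define
$$\nu_{j+1}(dt)=(2j+1)t^{-2j-2}\Big\{\int_{(0,t]}s^{2j+1}\nu_j(ds)\Big\}dt.$$
This step preserves the represented function and does not increase the norm. If the moment of $\nu_j$ of order $2j+1$ vanishes, then $\nu_{j+1}$ is supported in $(0,a]$. In that case, for $p>2j+1$, Fubini's theorem gives
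$$\int t^p\,d\nu_{j+1}=-\frac{2j+1}{p-2j-1}\int t^p\,d\nu_j.$$
The remaining odd moments therefore still vanish, and induction completes the proof. ∎

The next lemma is the source of the logarithmic threshold.

**Lemma 4.** *Let $f\in\ell^2(\mathbb Z^d)$ be a real function of $\|h\|$, and let $\eta>0$. There is $A<\infty$ such that, for all sufficiently small $a$, some signed measure $\nu$ on $(0,a]$ satisfies*
$$\|\nu\|\le e^{A/a},\qquad\Big|f-\int M_q(t\,\cdot)\,\nu(dt)\Big|_2\le\eta.$$

*Proof.* Let $\mathcal E$ be the vector space of entire functions $\varphi(r)=\sum\varphi_jr^j$ with real coefficients such that:

- $|\varphi(r)|\lesssim e^{c|r|^{1/2}}$ on $\mathbb C$, for some $c$;
- $|\varphi(r)|\lesssim(1+r)^{-d}$ for $r\ge0$;
- $\varphi_1=\dots=\varphi_{2q}=0$.

We first show that $\mathcal E$ is dense among the radial elements of $\ell^2$. For a lattice distance $r_0$, put $p=2d+4q+2$, $\operatorname{sinc}x=(\sin x)/x$ and

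$$G_c(r)=\operatorname{sinc}^p\{c(\sqrt r-\sqrt{r_0})\}+\operatorname{sinc}^p\{c(\sqrt r+\sqrt{r_0})\}.$$

This function is even in $\sqrt r$, hence entire in $r$. Take $(r/r_0)^{2q+1}G_c$ if $r_0>0$, and $1-(1-G_c/2)^{2q+1}$ if $r_0=0$. These functions belong to $\mathcal E$. As $c\to\infty$, they converge on $[0,\infty)$ to the indicator of $\{r_0\}$, dominated by a fixed multiple of $(1+r)^{-d}$. Density follows.

It remains to approximate a fixed $\varphi\in\mathcal E$. Cauchy's estimate on $|r|=j^2$ gives $|\varphi_j|\le A_0^{j+1}/(j!)^2$ for some $A_0\geq1$. Put

$$a'=\frac a{4q+2},\qquad K=\lceil12A_0/a'\rceil,\qquad\theta=\frac a{2K}\asymp a^2,$$

$$s(r)=\frac{1-e^{-\theta r}}\theta,\qquad\chi(r)=1-(1-e^{-a'r})^{2q+1},\qquad f_a=\chi\sum_{j\le K}\varphi_js^j.$$

Then $f_a$ is a finite sum of exponentials with rates in $[a',a]$. The absolute values of its coefficients sum to at most

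$$2^{2q+1}A_0\sum_j\frac{(2A_0/\theta)^j}{(j!)^2}\le2^{2q+1}A_0\,e^{2(2A_0/\theta)^{1/2}}\le e^{A/a}.$$

Moreover, $f_a(r)=\varphi_0+O(r^{2q+1})$ at the origin. Lemma 3 therefore represents $f_a$ as a mixture of the required form.

Finally, we show that $|f_a-\varphi|_2\to0$ as $a\to0$. Using $\chi\le(2q+1)e^{-a'r}$, $0\le s\le r$ and $r^j/j!\le(2/a')^je^{a'r/2}$, we get

$$|f_a(r)-\chi(r)\varphi\{s(r)\}|\lesssim e^{-a'r/2}\sum_{j>K}\frac{(2A_0/a')^j}{j!}\le2^{-K}e^{-a'r/2}.$$

The right side tends to zero in $\ell^2$. Also, $\chi(r)\varphi\{s(r)\}\to\varphi(r)$ pointwise. This convergence is dominated, because $s(r)\ge r/2$ when $r\le1/\theta$, while $a'r\gtrsim\sqrt r$ when $r>1/\theta$. ∎

For the sharp bounds we need an exact construction. Let $p_t(\xi)=t/\{\pi(t^2+\xi^2)\}$ be the Cauchy density.

**Lemma 5.** *Let $\ell,\ell_0>b>0$. Let $H$ be even and analytic on $\mathbb C\setminus[-b,b]$, with $H(\bar z)=\overline{H(z)}$, $H(\ell_0)>0$ and $H(z)/(1+|z|^2)$ bounded. Suppose its limits $H(t+i0)$ on $(0,b)$ exist and have modulus at most $A$. Put*

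$$F_\ell(z)=\frac{\ell_0H(z)}{\pi H(\ell_0)}\Big(\frac1{\ell^2-z^2}-\frac1{\ell_0^2-z^2}\Big),\qquad\varsigma_\ell=\frac{\ell_0H(\ell)}{\ell H(\ell_0)}.$$

*Then, for real $\xi\ne0$,*

$$F_\ell(i\xi)=\varsigma_\ell p_\ell(\xi)-p_{\ell_0}(\xi)+\int_0^bp_t(\xi)\nu_\ell(t)\,dt,\tag{10}$$

*where $\nu_\ell$ is real and*

$$|\nu_\ell(t)|\le\frac{2A\ell_0|\ell^2-\ell_0^2|}{\pi H(\ell_0)(\ell^2-b^2)(\ell_0^2-b^2)}.$$

*Proof.* Subtract from $F_\ell$ its polar part $\pi^{-1}\{\varsigma_\ell\ell/(\ell^2-z^2)-\ell_0/(\ell_0^2-z^2)\}$, which is real on $(0,b)$. As a function of $z^2$, the remainder is bounded and analytic off $[0,b^2]$ and vanishes at infinity. Apply Cauchy's formula and shrink the contour to this segment. The remainder equals
$$\frac1\pi\int_0^b\frac{2t\operatorname{Im}F_\ell(t+i0)}{t^2-z^2}\,dt.$$
Take $\nu_\ell(t)=2\operatorname{Im}F_\ell(t+i0)$. ∎

We shall build $H$ from the principal branch of $\psi(z)=\arcsin(b/z)$. This function is odd and analytic off $[-b,b]$, satisfies $|\operatorname{Re}\psi|\le\pi/2$, and has $\psi(i\xi)=-i\operatorname{arsinh}(b/\xi)$.

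### A.4 Proof of Theorem 1

(i) Let $W_\infty=\sum w_k^\infty u^k$ be the limit in Lemma 1(d). It has no zeros in the unit disc.

We claim that an exponentially decaying sequence $D_k$ with $\sum_kw_k^\infty D_{k+j}=0$ for all $j\ge0$ must vanish. The function $\widehat D(u)=\sum D_ku^{-k-1}$ is analytic on $|u|>r_0$ for some $r_0<1$. The hypothesis says that the Laurent series of $W_\infty\widehat D$ on $r_0<|u|<1$ has no negative powers. Dividing by $W_\infty$ extends $\widehat D$ to an entire function that vanishes at infinity, which proves the claim.

Put $G_j(\phi)=\sum_kw_k^\infty c_{k+j}(\phi)$. There are $J$ and $c>0$ such that

$$\sum_{j\le J}\{G_j(\phi)-G_j(\phi')\}^2\ge c\|\phi-\phi'\|^2\quad\text{for all }\phi,\phi'\in\Phi.\tag{11}$$

Otherwise, compactness yields either $\phi\ne\phi'$ with $G_j(\phi)=G_j(\phi')$ for all $j$, or a point $\phi$ and a unit vector $v$ with $v^{\mathrm T}\nabla G_j(\phi)=0$ for all $j$. By the claim, the second differences of $C(k;\phi)-C(k;\phi')$, or of $v^{\mathrm T}\nabla_\phi C(k;\phi)$, then vanish. These sequences tend to zero, so they vanish identically, contrary to A2.

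By A1 and dominated convergence, $G_{n,j}(\phi)=\sum_{k\le m}w_kc_{k+j}(\phi)$ converges to $G_j(\phi)$ uniformly, together with its gradient. Since $\Phi$ is convex, (11) holds for $G_{n,j}$ with a smaller constant when $n$ is large. Writing $T_j=\sum_{k\le m}w_k\widehat c_{k+j}$, the minimizing property of $\widehat\phi$ gives

$$\|\widehat\phi-\phi\|^2\lesssim\sum_{j\le J}\{T_j-G_{n,j}(\phi)\}^2.$$

Each $T_j$ has variance $O(1/n)$ by (9), and $g_0$ contributes a bias of $o(n^{-1/2})$. By Lemma 1(b) with $P(u)=-(1-u)^2u^j$, the bias due to $g_1$ is $O(m^{2q}/n)$. This proves (i).

(ii) Replacing $a_n$ by $\min\{a_n,(\log n)^{-1/2}\}$ only shrinks the model, so we may assume $a_n\to0$. Fix $\eta>0$ and a unit vector $v$. Apply Lemma 4 to $f=-v^{\mathrm T}\nabla_\phi C(\cdot;\phi_0)$. Since $a_n\log n\to\infty$, the resulting measures satisfy $\|\nu\|\le e^{A/a_n}=n^{o(1)}$.

Put $\delta=c_0/(2\eta\sqrt n)$ and $\phi_1=\phi_0+\delta v$. Then $\|\delta\nu\|\to0$. By A1 and dominated convergence,

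$$\Big|C(\cdot;\phi_1)-C(\cdot;\phi_0)+\delta\int M_q(t\,\cdot)\,\nu(dt)\Big|_2\le\delta\{\eta+o(1)\}.$$

Lemma 2 gives $\liminf n\mathcal R_n\ge c_0^2/(32\eta^2)$, and $\eta$ is arbitrary. The argument also applies along subsequences, which yields the final assertion. ∎

### A.5 Proof of Theorem 2

Put $\tau=\pi^{-1}\log n$, $\beta=L/(2\pi)$, $\rho=e^{-\lambda}$ and $\ell_0=\tanh(\lambda_0/2)$. The asserted limit is $(e^{2\lambda_0}-1)e^{2\beta/\ell_0}$.

*Upper bound.* Fix an integer $p\geq1$, and let

$$Q(u)=\Big(1-p^{-1}\sum_{i=1}^pu^i\Big)^2,\qquad V(u)=\frac{Q(u)}{(1-u)^2}W_m(u)=\sum v_ku^k.$$

The quotient is a polynomial. Put $U_j=\sum v_k\widehat c_{k+j}$ for $j=0,1$. Let $\widehat\rho$ be $U_1/U_0$ projected onto the admissible interval, and let $\widehat\lambda=-\log\widehat\rho$.

Here $c_k(\phi)=-\sigma^2(1-\rho)^2\rho^k$. By Lemma 1(b), $g_1$ contributes $O(a^2n^{-1/2})$ to $EU_j$. Therefore

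$$EU_j=-\sigma^2\rho^jQ(\rho)W_m(\rho)+o(n^{-1/2}),$$

and $W_m(\rho)\to e^{-\beta/\ell_0}$ uniformly over the local parameter set.

By (6) and (7), all terms involving $g_1$ have variance $o(1/n)$. Up to $o(n^{-1/2})$ in $L^2$, we thus have $U_1-\rho U_0=|I|^{-1}\sum_{i\in I}X_iZ_i$, where

$$X_i=\epsilon(i+1)-\epsilon(i),\qquad Z_i=\sum_kv_k(\zeta_{i+k+3}-\zeta_{i+k+2}),$$

and $\zeta_i=\epsilon(i)-\rho\epsilon(i-1)$ are the innovations. Since $Z_i$ is independent of $X_{i'}$ for $i'\le i$, the sum is centered and has variance

$$\sum_{i,i'\in I}\Gamma_X(i-i')\Gamma_Z(i-i')=|I|\sum_h\Gamma_X(h)\Gamma_Z(h)+O(1).$$

By Parseval's identity and Lemma 1(a), the series on the right is at most $(1+1/n)^2\sigma^4(1-\rho^2)\Lambda_p(\rho)$, where

$$\Lambda_p(\rho)=\frac1{2\pi}\int_{-\pi}^\pi|Q(e^{i\omega})|^2\frac{1-\rho^2}{|1-\rho e^{i\omega}|^2}\,d\omega.$$

A Gaussian polynomial of degree two has $L^4$ norm at most three times its $L^2$ norm [12]. Hence (9) gives $\Pr(|U_j-EU_j|>n^{-1/8})=o(1/n)$. The loss is bounded, so we may discard these events and linearize. This yields

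$$\limsup n\mathcal R_n^\lambda\le\frac{1-\rho_0^2}{\rho_0^2}\,e^{2\beta/\ell_0}\,\frac{\Lambda_p(\rho_0)}{Q(\rho_0)^2}.$$

The last ratio tends to one as $p\to\infty$, by bounded convergence.

*Lower bound.* Apply Lemma 5 with $b=\tanh(a/2)$ and

$$H(z)=P(z)e^{\tau\psi(z)}+P(-z)e^{-\tau\psi(z)},\qquad P(z)=(\ell_0+z)(1+z).$$

Then $A\lesssim n^{1/2}$ and $H(\ell_0)\ge2\ell_0$. Away from zero, $H$ converges locally uniformly to $H_\infty(z)=P(z)e^{\beta/z}+P(-z)e^{-\beta/z}$.

For $|\ell-\ell_0|\le\delta=(n^{-1}\log n)^{1/2}$, set $g_0=0$, $\lambda=2\operatorname{artanh}\ell$ and $\sigma^2=\sigma_0^2\varsigma_\ell=\sigma_0^2+O(\delta)$. Let $\mu$ be the image under $t\mapsto2\operatorname{artanh}t$ of

$$\{B/(2b)+\sigma_0^2\nu_\ell(t)\}\,dt,\qquad0<t<b.$$

This measure is admissible for large $n$, because $|\nu_\ell|\lesssim(\log n)^{1/2}=o(1/b)$.

Poisson's formula for the right half-plane gives

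$$\int\cos(2k\arctan\xi)\,p_{\tanh(t/2)}(\xi)\,d\xi=e^{-t|k|},\qquad k\in\mathbb Z.$$

By (10), the spectral density of $y$ in the variable $\xi=\tan(\omega/2)$ is therefore $\sigma_0^2F_\ell(i\xi)$ plus a function free of $\ell$. Its derivative in $\ell$ is $\sigma^2p_\ell\,\eta_\ell$, where

$$\eta_\ell(\xi)=-\frac{2\ell H(i\xi)}{H(\ell)(\ell^2+\xi^2)}.$$

The functions $\eta_\ell$ are uniformly bounded.

Let $\Sigma$ and $\Sigma_\epsilon$ be the covariance matrices of $y$ and $\epsilon$, and let $\dot\Sigma=d\Sigma/d\ell$. Let $G$ be the lower bidiagonal $AR(1)$ whitening matrix, so that $G\Sigma_\epsilon G^{\mathrm T}$ is the identity. Since $\Sigma\succeq\Sigma_\epsilon$, the Fisher information satisfies

$$\mathcal I(\ell)=\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2\le\tfrac12\|G\dot\Sigma G^{\mathrm T}\|_F^2.$$

The operator norm of $G\dot\Sigma G^{\mathrm T}$ is at most $\sup|\eta_\ell|$. After its first row and column are deleted, this matrix is Toeplitz with symbol $\eta_\ell\{\tan(\omega/2)\}$. Parseval's identity gives

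$$\mathcal I(\ell)\le\frac n2\int\eta_\ell^2\,p_1\,d\xi+O(1).$$

By dominated convergence we may replace $(H,\ell)$ by $(H_\infty,\ell_0)$ in this integral, with an error that is $o(1)$ uniformly in $\ell$. For $z=i\xi$,

$$\frac{H_\infty(z)^2}{(\ell_0^2+\xi^2)^2(1+\xi^2)}=\frac2{\ell_0^2+\xi^2}+2\operatorname{Re}\frac{(1-z)e^{-2\beta/z}}{(1+z)(\ell_0+z)^2}.$$

The last fraction is bounded and analytic on $\operatorname{Re}z>0$ and is $O(|z|^{-2})$ there, so it integrates to zero. Since $H_\infty(\ell_0)=2\ell_0(1+\ell_0)e^{\beta/\ell_0}$, we obtain

$$\sup_\ell\mathcal I(\ell)\le\{1+o(1)\}\frac{ne^{-2\beta/\ell_0}}{\ell_0(1+\ell_0)^2}.$$

The van Trees inequality [9], with a squared cosine prior on $[\ell_0-\delta,\ell_0+\delta]$, gives

$$\mathcal R_n^\lambda\ge\frac{\inf_\ell(d\lambda/d\ell)^2}{\sup_\ell\mathcal I(\ell)+\pi^2/\delta^2}.$$

The result follows because $\delta^{-2}=o(n)$, $d\lambda/d\ell=2/(1-\ell^2)$ and $4\ell_0/(1-\ell_0)^2=e^{2\lambda_0}-1$. ∎

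### A.6 Proof of Theorem 3

Throughout, $\tau=\pi^{-1}\log n$.

*Lower bound.* For $q\ge2$, use Theorem 1(ii). For $q\le1$, put $b=a$, $\ell_0=\lambda_0$ and $\ell=\ell_0+\delta$, where $\delta=n^{-\alpha/2}\tau^{-6}$. Define

$$H_0(z)=z^2\sinh^4\{\tau\psi(z)/4\},\qquad H(z)=(z^2-\vartheta)H_0(z),$$

where $\vartheta$ is chosen so that $H(\ell)=H(\ell_0)$. Near $\ell_0$ we have $-(\log H_0)'\asymp\tau$, so

$$\ell_0^2-\vartheta=\frac{(\ell^2-\ell_0^2)H_0(\ell)}{H_0(\ell_0)-H_0(\ell)}\asymp\tau^{-1}.$$

Hence $H(\ell_0)\asymp\tau^{-1}n^{(1-\alpha)/2}$. The function $H$ is bounded at infinity, and Lemma 5 applies with $A\lesssim n^{1/2}$. It gives $\varsigma_\ell=\ell_0/\ell$ and $\sup|\nu_\ell|\lesssim\delta\tau n^{\alpha/2}\to0$.

Multiply (10) by $\pi\xi^2$ and let $\xi\to\infty$. The left side tends to zero and $\varsigma_\ell\ell=\ell_0$, so $\int_0^at\nu_\ell(t)\,dt=0$. Thus Lemma 3 is applicable when $q=1$.

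On the imaginary axis,

$$H(i\xi)=\xi^2(\xi^2+\vartheta)\sin^4\theta(\xi),\qquad\theta(\xi)=(\tau/4)\operatorname{arsinh}(a/\xi).$$

For $|\xi|\le1$ we have $|\theta^{(j)}|\lesssim\tau|\xi|^{-j}$, $j=1,2$. For $|\xi|\ge1$ we have $|\theta^{(j)}|\lesssim\tau/|\xi|$, $j=0,1,2$. So $H(i\xi)$ has a Lipschitz derivative, and it and its first two derivatives are $O(\tau^4)$.

Take cosine transforms in (10) and integrate by parts twice. This gives

$$\Big|\varsigma_\ell e^{-\ell r}-e^{-\ell_0r}+\int_0^ae^{-tr}\nu_\ell(t)\,dt\Big|\lesssim\frac{\delta\tau^4}{H(\ell_0)(1+r)^2}\lesssim\frac{n^{-1/2}}{\tau(1+r)^2}.$$

The function $(1+\|h\|)^{-2}$ is square summable for $d\le3$. Multiply by $\sigma_0^2$ and apply Lemmas 3 and 2 with $\phi_1=(\sigma_0^2\varsigma_\ell,\ell)$. We obtain $\mathcal R_n\gtrsim n^{-\alpha}(\log n)^{-12}$.

*Upper bound, Step 1: from lattice distances to all distances.* A minimizer $(\widehat\phi,\widehat\mu)$ of (5) exists by weak compactness. Put

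$$D(r)=\tfrac12\{\gamma(r;\phi,\mu)-\gamma(r;\widehat\phi,\widehat\mu)\},$$

and let $\varepsilon^2$ be the value of (5) at the true parameters. Then $|D(\|h\|)|\le\varepsilon$ for $\|h\|\le m$, and $E\varepsilon^2\le n^{-1+o(1)}$ by (8). There is also a constant $A$ such that $|D^{(j)}|\le A^{j+1}$ on $[0,\infty)$ for all $j$.

For $s\ge1$, the planar lattice vector $(\lfloor s\rfloor,\lceil(s^2-\lfloor s\rfloor^2)^{1/2}\rceil)$ has length in $[s,s+2s^{-1/2}]$. Let $K=\lceil4\log n/\log\log n\rceil$ and $\eta=2K^{-1/3}$. Given $r\in[0,m/2]$, we can therefore choose lattice distances

$$r_j\in[r+(K+2j)\eta,\ r+(K+2j+1)\eta],\qquad0\le j<K.$$

They satisfy $r_j\le m$, $|r_j-r|\le3K\eta$ and $|r_i-r_j|\ge|i-j|\eta$. The absolute values of the Lagrange interpolation weights at $r$ sum to at most

$$\sum_{j<K}\frac{(3K)^{K-1}}{j!\,(K-1-j)!}\le(6e)^K=n^{o(1)}.$$

The interpolation remainder is at most $A^{K+1}(3K\eta)^K/K!\le n^{-4/3+o(1)}$. Consequently,

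$$\sup_{0\le r\le m/2}|D(r)|\le\varepsilon_1:=(6e)^K\varepsilon+n^{-1},\qquad E\varepsilon_1^2\le n^{-1+o(1)}.\tag{12}$$

*Step 2: the case $q\ge2$.* The Taylor polynomial of $D$ at zero of degree $\lceil\log n\rceil$ is within $1/n$ of $D$ on $[0,1]$. Markov's inequality and (12) give

$$|D'(0)|+|D'''(0)|\lesssim(\log n)^6\varepsilon_1.$$

By (2), $M_q'(0)=M_q'''(0)=0$. These two derivatives of $D$ are therefore, up to sign, the estimation errors of $\sigma^2\lambda$ and $\sigma^2\lambda^3$. On $\Phi$, the parameter is a Lipschitz function of that pair. Hence $E\|\widehat\phi-\phi\|^2\le n^{-1+o(1)}$.

*Step 3: the case $q\le1$.* Fix $s\in(0,1/4]$ and form $W$ with $sa$ in place of $a$. Put $\rho=e^{-s\lambda}$ and $\widehat\rho=e^{-s\widehat\lambda}$. Treating the constant term of $D$ as a component with $t=0$, Lemma 1(a) and (b) give, for $j=0,1$,

$$\sum_{k\le m}w_kD\{(k+j)s\}=\widehat\sigma^2\widehat\rho^{\,j}W(\widehat\rho)-\sigma^2\rho^jW(\rho)+O(m^2n^{-1/2}).$$

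By (12),

$$\Big|\widehat\sigma^2\widehat\rho^{\,j}\frac{W(\widehat\rho)}{W(\rho)}-\sigma^2\rho^j\Big|\lesssim\varepsilon_2:=\frac{m\varepsilon_1+m^2n^{-1/2}}{W(\rho)}.$$

Subtracting $\widehat\rho$ times the relation for $j=0$ from that for $j=1$ gives $|\widehat\rho-\rho|\lesssim\varepsilon_2$. If $\tau\varepsilon_2\le1$, Lemma 1(c) then gives $W(\widehat\rho)/W(\rho)=1+O(\tau\varepsilon_2)$. The relation for $j=0$ now yields $\|\widehat\phi-\phi\|\lesssim\tau\varepsilon_2$. If $\tau\varepsilon_2>1$, the same bound holds because $\Phi$ is bounded.

Using Lemma 1(c) once more, we conclude that

$$\limsup_{n\to\infty}\frac{\log\sup E\|\widehat\phi-\phi\|^2}{\log n}\le-1+\frac2\pi\arcsin\frac{\tanh(sa/2)}{\tanh(s\lambda_0/2)},$$

where the supremum is the one in the definition of $\mathcal R_n$. The estimator does not depend on $s$. Letting $s\to0$ makes the right side tend to $-\alpha$. ∎
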